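# The Minimum Width of Lipschitz-Universal $\ell_\infty$-dist Nets Is $d+2$ for $d\ge 64$

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks built from $\ell_\infty$-dist neurons are 1-Lipschitz in the $\ell_\infty$-norm, so their output margin certifies robustness. Zhang et al. (2021) proved that such nets of width $d+2$ approximate every 1-Lipschitz function of $d$ variables on a bounded domain. We prove that $d+2$ is the exact minimum width for every $d\ge 64$. There is a function on $[-1,1]^d$ that a net of width $d+2$ computes exactly, but that every net of width $d+1$ misses by at least $1/10$, whatever its depth and parameters. It follows that width $d+1$ fails on a generic 1-Lipschitz function, and that it cannot certify the optimal robust radius on a dataset of polynomial size. We also determine the depth needed for accuracy $\epsilon$. For $d\ge3$ and every fixed width of at least $d+3$, it is $\Theta(\epsilon^{-d}/\log(1/\epsilon))$, a logarithmic factor below the depth of the original construction.

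## 1 Introduction

A small perturbation of an input can change the prediction of an accurate neural network. One way to exclude this is to use a network that is 1-Lipschitz by design: no perturbation smaller than half the output margin can then change the predicted class. The guarantee is useful only if the architecture is expressive enough to attain large margins.

For $\ell_\infty$ perturbations, Zhang et al. (2021) introduced the $\ell_\infty$-dist net, whose neurons compute $\|x-w\|_\infty+b$. Their approximation theorem shows that width $d+2$ suffices for all 1-Lipschitz functions of $d$ variables. In its proof, $d$ neurons carry the input, one computes a simple function of it, and one keeps a running maximum. ReLU networks need only width $d+1$ to approximate all continuous functions (Hanin & Sellke, 2017). This raises the question of whether one neuron can be saved here too.

In this work, we show that it cannot once $d\ge64$, a range that includes MNIST and CIFAR-10. The difficulty is that a narrow net need not keep its input. It may overwrite a coordinate, split one coordinate between two neurons, or let tiny changes accumulate over many layers. Overwriting is powerful enough that width $d+1$ fits every labeling of the Boolean cube with optimal margin. We construct a ternary dataset on which none of these strategies helps.

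We make the following contributions:

- We prove that the minimum width for Lipschitz-universal approximation is exactly $d+2$ for $d\ge64$, with an error gap independent of dimension and depth (Section 4.1).
- We deduce that nets of width $d+1$ are nowhere dense among 1-Lipschitz functions, and that they can lose a constant fraction of the certified radius (Section 4.1).
- We find the optimal order of depth at every fixed width of at least $d+3$, for $d\ge 3$ (Section 4.2).

## 2 Related Work

**Expressive Power of $\ell_\infty$-dist Nets.** The upper bound $d+2$ is Theorem 4.1 of Zhang et al. (2021). Zhang et al. (2022a) showed that two wide layers certify any separated dataset. Zhang et al. (2022b) showed that two layers represent all Boolean functions, and proved depth lower bounds for MaxMin networks by reducing them to Boolean circuits. To our knowledge, no earlier result rules out width $d+1$ for $\ell_\infty$-dist nets.

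**Minimum Width of Conventional Networks.** Following Lu et al. (2017), minimum widths were determined by Hanin & Sellke (2017) for uniform approximation of scalar functions and by Park et al. (2021) for $L^p$ approximation. Their scalar lower bounds concern width at most $d$, where no neuron is spare. Our lower bound must allow for a spare neuron.

**Lipschitz Networks.** Anil et al. (2019) proved that norm-constrained GroupSort networks are Lipschitz-universal. Murari et al. (2025) obtained universality at width $d+3$ for 1-Lipschitz residual networks. For Lipschitz targets and GroupSort networks of fixed width, González-Sanz et al. (2026) proved that depth $O(\epsilon^{-d})$ suffices. Under polynomial bounds on the parameters, they also proved that depth $\Omega(\epsilon^{-d}/\log(1/\epsilon))$ is necessary. Our construction closes this gap for $d\ge3$ (Remark 4.7).

**Circuit Complexity.** We track which neurons distinguish which pairs of oppositely labeled inputs. This viewpoint is due to Karchmer & Wigderson (1990). Its version for ternary inputs, which is the closest to ours, was developed by Ikenmeyer et al. (2021) to study the size and depth of hazard-free formulas. Our depth upper bound adapts the idea of Lupanov (1958) of sharing work among equal blocks of a truth table.

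## 3 $\ell_\infty$-dist Nets and Their Normal Form

### 3.1 Preliminaries

We write $[d]=\{1,\dots,d\}$, and $e_i$ for the $i$-th unit vector. All norms and Lipschitz constants refer to $\ell_\infty$.

**Definition 3.1** ($\ell_\infty$-dist net; Zhang et al., 2021). A net of depth $L$ maps $x^{(0)}=x\in\mathbb R^d$ to $-x^{(L)}$, where
$$x^{(l)}_k=\|x^{(l-1)}-w^{(l,k)}\|+b^{(l,k)},\qquad 1\le l\le L,\quad 1\le k\le d_l.$$
Its width is $\max_{l\ge1}d_l$. The parameters are arbitrary real numbers, and $d_L=1$ unless we say otherwise.

**Definition 3.2** (Minimum width). $w_{\min}(d)$ is the least $W$ such that every real 1-Lipschitz function on every bounded subset of $\mathbb R^d$ is a uniform limit of nets of width at most $W$.

Every neuron is a 1-Lipschitz function of the input. Nets can also be rescaled. If $g$ is a net and $\rho>0$, then $x\mapsto (g(x_0+\rho x)-c)/\rho$ is a net of the same width and depth, obtained by shifting the first weights and last bias and dividing all parameters by $\rho$.

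### 3.2 Basic Facts about $\ell_\infty$-dist Nets

The first fact is the basis of our lower bounds. Regard each neuron as a function of the input $x$, and subtract its value at $x=0$. Let $\mathcal H_l$ be the list of these *centered* neurons in layer $l$, so that $\mathcal H_0$ consists of the coordinates.

**Fact 3.3.** Every $h\in\mathcal H_l$ satisfies $|h(x)|\le\|x\|$. For $l\ge1$,
$$h=\max_{r\in\pm\mathcal H_{l-1}}(r-c_r),\qquad\text{where } \min_r c_r=0. \tag{1}$$

*Proof.* The bound holds because $h$ is 1-Lipschitz and $h(0)=0$. Expanding the norm gives the maximum in (1) with some constants $c_r$. Evaluating at $0$ shows that their minimum is $0$. ∎

The second fact is the basis of the upper bounds, and is essentially Proposition A.2 of Zhang et al. (2021).

**Fact 3.4.** On a bounded set of vectors $v$, one neuron computes $\max_{i\in S}(\sigma_iv_i+c_i)$, for any nonempty $S$, signs $\sigma_i$ and constants $c_i$.

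*Proof.* Take $w_i=-\sigma_i(c_i+C)$ for $i\in S$, $w_i=0$ otherwise, and $b=-C$, with $C$ large. ∎

We may therefore treat the neurons of a layer as registers, updating one and copying the others. With two registers $y,a$ besides the input, the instructions
$$y\leftarrow\max_i(x_i-z_i),\qquad y\leftarrow\max\{y,\max_i(z_i-x_i)\},\qquad a\leftarrow\max\{a,c_z-y\} \tag{2}$$
add the pyramid $c_z-\|x-z\|$ to a running maximum. For the first pyramid, the old value of $a$ is omitted. Thus a maximum of $n$ pyramids takes width $d+2$ and $3n$ layers, plus an output layer. This is the "max of pyramids" construction of Zhang et al. (2021), which gives $w_{\min}(d)\le d+2$.

## 4 Width and Depth of Universal $\ell_\infty$-dist Nets

We now ask how far the width and depth of this construction can be reduced. The full proofs are in Appendix A.

### 4.1 Minimum Width for Lipschitz-Universal Approximation

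**Theorem 4.1.** For every $d\ge64$,
$$w_{\min}(d)=d+2.$$
More precisely, there is a 1-Lipschitz function $f$ on $[-1,1]^d$, computed exactly by a net of width $d+2$ and depth $O(d^5)$, such that every net $g$ of width at most $d+1$ and any depth satisfies
$$\max_{x\in\{-1,0,1\}^d}|g(x)-f(x)|\ge\frac1{10}.$$

Here is an outline of the proof. We construct pairs of ternary points, called tests, on which $f$ takes the values $1$ and $-1$. The two points of a test differ by 2 in exactly one coordinate, its direction. In an accurate net, every layer must nearly preserve this difference for every test.

The tests are varied enough that each direction needs a neuron of its own, which leaves at most one neuron over. If a direction $j$ has just one neuron, the Lipschitz condition forces that neuron to respect the sign of $x_j$ on the whole dataset. The tolerance in this statement is derived afresh in each layer, so errors cannot accumulate. The remaining neurons, of which there are at most two, have limited variation on two coordinate slices. We show that this structure passes from each layer to the next. Every layer must then have at least $d$ neurons, which is impossible for the output layer.

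The failure of width $d+1$ is not confined to special targets.

**Corollary 4.2.** Let $d\ge64$, and let $K\subset\mathbb R^d$ be compact with nonempty interior. The nets of width at most $d+1$ are nowhere dense in the space of 1-Lipschitz functions on $K$ with the uniform metric.

It also limits certification. For a net with two outputs, the margin at a labeled point is the correct output minus the other one. The margin certificate guarantees a radius of half this number when it is positive.

**Corollary 4.3.** For $d\ge64$ there is a two-class dataset of $O(d^5)$ points in $\{-1,0,1\}^d$ with the following properties. A net of width $d+2$ certifies the optimal radius 1 at every point. Every net of width at most $d+1$ has margin at most $9/5$, and so certifies radius at most $9/10$, at some point.

**Remark 4.4.** No labeling of the Boolean cube $\{-1,1\}^d$ could replace our dataset. Given vertices $u,v$, compute $y=\min_j u_jx_j$ and then set $x_j\leftarrow v_j\max\{v_jx_j,y\}$ for all $j$. This uses width $d+1$, sends $u$ to $v$, and fixes all other vertices. By repeating it, we merge each class into one vertex, after which a signed coordinate gives the label.

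**Remark 4.5.** Some restriction on $d$ is necessary, since $w_{\min}(1)\le2$. In one dimension, take the centers $z$ in increasing order and update
$$a\leftarrow\min\{\max\{a,\,f(z)+x-z\},\,f(z)-x+z\}.$$
As $f(z)+z$ is nondecreasing, the old value of $a$ is at most $f(z)-x+z$. The update therefore adds the pyramid at $z$ without using $y$.

### 4.2 Optimal Depth at Bounded Width

Let $L_{d,W}(\epsilon)$ be the least $L$ such that every 1-Lipschitz function on $[0,1]^d$ is uniformly within $\epsilon$ of a net of width at most $W$ and depth at most $L$. Using one pyramid per grid point gives $L_{d,d+2}(\epsilon)=O(\epsilon^{-d})$. One further neuron attains the optimal order.

**Theorem 4.6.** Fix $d\ge3$ and $W\ge d+3$. As $\epsilon\to0$,
$$L_{d,W}(\epsilon)=\Theta\!\left(\frac{\epsilon^{-d}}{\log(1/\epsilon)}\right).$$
The lower bound holds for every fixed $d$ and $W$.

For the upper bound, we cut the grid into segments of logarithmic length and group the segments on which the rounded target takes the same values. The extra neuron holds the distance to a whole group, so each segment costs a constant number of layers on average. The lower bound is a counting argument. Fact 3.3 lets us carry it out with no assumption on the size of the parameters.

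**Remark 4.7.** The upper bound transfers to GroupSort networks with groups of size two and width $2(d+3)$. Sorting two copies of a register preserves it, and sorting two shifted signed registers gives their maximum. Each of our instructions thus takes $O(d)$ layers whose weight rows are signed unit vectors. For Lipschitz targets and $d\ge3$, this attains the lower bound of González-Sanz et al. (2026).

## 5 Conclusion

We have shown that the minimum width of Lipschitz-universal $\ell_\infty$-dist nets is $d+2$ for all $d\ge64$, and have found the optimal order of depth at every larger fixed width. We do not determine $w_{\min}(d)$ for $2\le d\le63$. The threshold 64 enters only through Lemma A.1. At width exactly $d+2$, a factor of $\log(1/\epsilon)$ remains between the bounds on depth.

## A Proof of Theorems

### A.1 Proof of Theorem 4.1

Throughout, $d\ge64$. We construct the dataset, prove three lemmas about single neurons, and then prove the key lemma about a layer.

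**The dataset.** We start from a set system given by the greedy argument of Gilbert (1952).

**Lemma A.1.** There are $2d$ subsets of $[d]$ such that $|S\setminus S'|\ge11$ for any two distinct members $S,S'$.

*Proof of Lemma A.1.* Let $n=\lfloor d/2\rfloor\ge32$, and consider the $n$-element subsets of $[2n]$. For these, $|S\setminus S'|=|S'\setminus S|$. For a given $S$, exactly $\binom ni^2$ sets $S'$ have $|S\setminus S'|=i$. Greedy selection therefore gives at least
$$\rho_n=\binom{2n}{n}\Big/\sum_{i=0}^{10}\binom ni^2$$
sets with the required property. It suffices to show $\rho_n\ge4n+2$.

For $n=32$, the numerator exceeds $1.8\cdot10^{18}$. Each term of the denominator is more than twice the preceding one, and $\binom{32}{10}<6.5\cdot10^7$, so the denominator is below $9\cdot10^{15}$. Hence $\rho_{32}>200>130$.

When $n\ge32$ increases by one, the numerator grows by the factor $2(2n+1)/(n+1)>3.9$. The denominator grows by a factor of at most $(33/23)^2<2.1$. So $\rho_{n+1}>1.8\rho_n$, and the claim follows by induction. ∎

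A *type* is a pair $t=(j,s)\in[d]\times\{-1,1\}$, and $j$ is its *direction*. Index the sets of Lemma A.1 by types, as $S_t$. For each type $t=(j,s)$ and each $J\subseteq[d]\setminus\{j\}$ with $|J|\le4$, define a *test* of type $t$ consisting of the two points
$$p=s\,e_j+\sum_{i\in S_t\setminus(J\cup\{j\})}e_i,\qquad q=-s\,e_j-\sum_{i\notin S_t\cup J\cup\{j\}}e_i .$$
We say that the test *avoids* the coordinates in $J$. Both of its points vanish there.

Let $P$ be the set of all points $p$, let $Q$ be the set of all points $q$, and put $X=P\cup Q$. Then $|X|=O(d^5)$. In the rest of this subsection, sets such as $\{x_i=0\}$ are subsets of $X$. We call $\{x_i\ge0\}$ and $\{x_i\le0\}$ the two *$i$-halves*. The dataset has three properties.

- **(T1)** $\|p-q'\|=2$ for all $p\in P$ and $q'\in Q$.
- **(T2)** For $i\ne j$, the two points of a test of direction $j$ lie in a common $i$-half.
- **(T3)** At either point of a test of type $(j,-1)$, coordinate $j$ is opposite in sign to every other nonzero coordinate.

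For (T1), suppose that $p$ comes from $(t,J)$ and $q'$ from $(t',J')$, with directions $j$ and $j'$. If $t=t'$, the points differ by 2 in coordinate $j$. Otherwise $S_t\setminus S_{t'}$ contains some $i$ outside $J\cup J'\cup\{j,j'\}$, because the latter set has at most 10 elements. Then $p_i=1$ and $q'_i=-1$. Property (T2) holds because $p_iq_i=0$ for $i\neq j$, and (T3) is immediate.

**Single neurons.** The functions considered below are centered neurons or their negatives. They are 1-Lipschitz and take values in $[-1,1]$ on $X$.

**Definition A.2.** Let $h$ be such a function.

1. $h$ *separates* a test $(p,q)$ if $|h(p)-h(q)|>1.8$. One of the two values then exceeds $0.8$, and the other is below $-0.8$. A list of functions separates a test if one of its members does.
2. $h$ is *flat* on $E\subseteq X$ if $|h(x)-h(x')|\le1.6$ for all $x,x'\in E$. For distinct $k,m\in[d]$ and a sign $s$, it is *$(k,m,s)$-flat* if it is flat on $\{x_k=0\}$ and flat on $\{x_k=s,\ x_m=0\}$.
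3. $h$ *serves* a type $t$ of direction $j$ if, for every $i\ne j$, it separates a test of type $t$ that avoids $i$.
4. $h$ *stores* $j$ if, after possibly replacing $h$ by $-h$, we have $h\ge-0.2$ on $\{x_j\ge0\}$ and $h\le0.2$ on $\{x_j\le0\}$.

All four notions are unchanged when $h$ is negated. A function that stores $j$ is flat on each $j$-half. It is therefore $(j,m,s)$-flat for all $m\neq j$ and $s$, and by (T2) it can separate only tests of direction $j$.

**Lemma A.3.** Let $t$ have direction $j$, and let $I\subseteq[d]\setminus\{j\}$. If a list of at most $4-|I|$ functions separates every test of type $t$ that avoids all of $I$, then one of these functions serves $t$.

*Proof of Lemma A.3.* Otherwise, each function has a coordinate $i\ne j$ such that it separates no test of type $t$ avoiding $i$. Let $J$ consist of $I$ and these coordinates. Then $|J|\le4$, and no function in the list separates the test $(t,J)$. ∎

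The next lemma is the reason why errors do not accumulate with depth.

**Lemma A.4.** If $h$ serves both types of direction $j$, and is $(j,m,s)$-flat for some $m$ and $s$, then $h$ stores $j$.

*Proof of Lemma A.4.* Any two points $p$ of the same type are at distance at most 1. Hence the sign of $h(p)$ is the same for all separated tests $(p,q)$ of a given type.

Suppose that this sign is the same for the two types of direction $j$. Choose separated tests $(p,q)$ of type $(j,s)$ and $(p',q')$ of type $(j,-s)$, both avoiding $m$. Then $p$ and $q'$ lie in $\{x_j=s,\ x_m=0\}$. The values $h(p)$ and $h(q')$ have opposite signs and absolute values above $0.8$. This contradicts flatness.

So the two signs differ. After possibly negating $h$, we have
$$z_j\,h(z)>0.8\quad\text{at both points $z$ of every separated test of direction $j$.} \tag{3}$$
Let $\sigma$ be a sign, and let $x\in X$ satisfy $\sigma x_j\ge0$. We must show $\sigma h(x)\ge-0.2$. Let $i$ be the direction of a test containing $x$.

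If $x\in P$, let $z$ be the point $p$ of a separated test of type $(j,\sigma)$. If $x\in Q$, let $z$ be the point $q$ of a separated test of type $(j,-\sigma)$. When $i\ne j$, choose this test to avoid $i$.

In both cases $z_j=\sigma$, so $|x_j-z_j|\le1$. If $i\ne j$, then $z_i=0$, so $|x_i-z_i|\le1$. In each remaining coordinate, $x$ and $z$ both lie in $\{0,1\}$ or both lie in $\{0,-1\}$. Thus $\|x-z\|\le1$, and (3) gives $\sigma h(x)\ge\sigma h(z)-1>-0.2$. ∎

Call a function $r\in\pm\mathcal H_{l-1}$ *active* in $h\in\mathcal H_l$ if $c_r<0.4$ in (1).

**Lemma A.5.** Let $h\in\mathcal H_l$ with $l\ge1$.

(i) If $h$ separates a test, then so does some active function. If all active functions are flat on $E$, then so is $h$.

(ii) If some active function stores $i$, then there is a sign $\sigma$ such that $h>-0.6$ on $\{\sigma x_i\ge0\}$. In particular, $h$ is flat on this half.

*Proof of Lemma A.5.* Suppose that $x,x'\in X$ and $h(x)-h(x')>1.6$. Let $r$ attain the maximum in (1) at $x$. Since $h(x)>0.6$, we have $c_r=r(x)-h(x)<0.4$. Since $h(x')\ge r(x')-c_r$, we have $r(x)-r(x')\ge h(x)-h(x')$. This proves both statements in (i).

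For (ii), the active function $r$ satisfies $r\ge-0.2$ on one of the $i$-halves. On that half, $-0.6<r-c_r\le h\le1$. ∎

**Layers.** Call a layer *tame* if there is a single triple $(k,m,s)$ such that each of its neurons stores some coordinate or is $(k,m,s)$-flat.

**Lemma A.6.** Suppose that $\mathcal H_{l-1}$ is tame, and that $\mathcal H_l$ has at most $d+1$ neurons and separates every test. Then $\mathcal H_l$ is tame and has at least $d$ neurons.

*Proof of Lemma A.6.* Let $(k,m,s)$ be a triple for $\mathcal H_{l-1}$. If a neuron of $\mathcal H_{l-1}$ stores a coordinate other than $k$, choose one such coordinate as the *label* of that neuron and of its negative. All unlabeled neurons are $(k,m,s)$-flat, including those that store $k$.

For $h\in\mathcal H_l$, let $A(h)\subseteq[d]\setminus\{k\}$ be the set of labels of its active functions. Define $d$ disjoint classes of neurons by
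$$\mathcal C_k=\{h:A(h)=\emptyset\},\qquad \mathcal C_j=\{h:A(h)=\{j\}\}\quad(j\ne k).$$
The other neurons have $|A(h)|\ge2$, and we call them *mixed*. We begin with four observations.

**(a)** If $i\in A(h)$, then $h$ is flat on a half $\{\sigma x_i\ge0\}$. Moreover, in every test separated by $h$, the point with the smaller value of $h$ has $x_i=-\sigma$. Both statements follow from Lemma A.5(ii), since that value is below $-0.8$.

**(b)** If $h$ separates a test of direction $j\ne k$ that avoids $k$, then $j\in A(h)$. Indeed, some active function separates this test. It is not flat on $\{x_k=0\}$, so it has a label, and the label must be the direction $j$.

**(c)** The neurons of $\mathcal C_k$ are $(k,m,s)$-flat, by Lemma A.5(i). For $j\ne k$, the neurons of $\mathcal C_j$ are $(j,k,1)$-flat. Here flatness on $\{x_j=0\}$ follows from (a). Flatness on $\{x_j=1,\ x_k=0\}$ follows from Lemma A.5(i), because each active function stores $j$ or is flat on $\{x_k=0\}$.

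**(d)** Only neurons of $\mathcal C_j$ can serve a type of direction $j$. This is because, by (a), $h$ separates no test that avoids an element of $A(h)$. Consequently, if both types of direction $j$ are served and $\mathcal C_j$ has only one member, then that member stores $j$, by (c) and Lemma A.4.

*Step 1: $\mathcal C_j$ is nonempty for every $j\ne k$.* Let $R=\{j\ne k:\mathcal C_j=\emptyset\}$, and suppose that $R\ne\emptyset$. The number $M$ of mixed neurons satisfies
$$M\le(d+1)-(d-1-|R|)=|R|+2.$$
Say that a neuron *helps* $j\in R$ if it separates a test of type $(j,-1)$ that avoids $k$. By (b), such a neuron has $j\in A(h)$, so it is mixed. Mixed neurons serve no type. Lemma A.3 with $I=\{k\}$ therefore shows that each $j\in R$ has at least four helpers.

We claim that if $h$ helps two distinct elements $j,j'$, then $A(h)=\{j,j'\}$. Take corresponding tests of types $(j,-1)$ and $(j',-1)$, and let $z$ and $z'$ be their points with the smaller value of $h$. By (a), $z$ and $z'$ agree and are nonzero on $A(h)$. Suppose that $A(h)$ has a third element $i$. Then (T3) gives $z_i=-z_j=z_{j'}$, but also $z'_i=-z'_{j'}$. This is a contradiction, and the claim follows.

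Each mixed neuron thus helps at most two elements of $R$. We obtain
$$4\le M\le|R|+2,\qquad 4|R|\le2M\le2|R|+4.$$
Hence $R=\{j,j'\}$ has two elements, $M=4$, and every mixed neuron helps both. By the claim, every mixed neuron has $A(h)=\{j,j'\}$.

Now consider the test of type $(j,-1)$ with $J=\{k,j'\}$. By (b), only a mixed neuron could separate it. By (a), none does, since the test avoids $j'$. This contradiction proves Step 1.

*Step 2: every type is served.* Choose a representative of $\mathcal C_j$ for each $j\ne k$. At most two neurons of $\mathcal H_l$ remain, and we call them *extra*.

Let $j\ne k$. By (b), a test of direction $j$ that avoids $k$ can be separated only by the representative of $\mathcal C_j$ or by an extra neuron. These are at most three neurons. By Lemma A.3 with $I=\{k\}$, both types of direction $j$ are served.

By (d), the representative of $\mathcal C_j$ stores $j$ unless $\mathcal C_j$ contains an extra neuron. So at most four neurons fail to store a coordinate other than $k$: the extra neurons and at most two representatives. Only these can separate tests of direction $k$. By Lemma A.3 with $I=\emptyset$, both types of direction $k$ are served.

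*Step 3: the layer is tame.* By Step 2 and (d), all $d$ classes are nonempty, so $\mathcal H_l$ has at least $d$ neurons. Also, every neuron that is alone in its class stores a coordinate.

If there is no mixed neuron, then every class has one member, except possibly for one class with two. By (c), these two are flat for a common triple. So the layer is tame.

If there is a mixed neuron $h$, then it is the only one, and every class has one member. By (a), $h$ is flat on some half $\{\sigma x_i\ge0\}$. It is therefore $(i,m',\sigma)$-flat for any $m'\ne i$, and the layer is again tame. ∎

**Proposition A.7.** If a net has width at most $d+1$ and its last layer separates every test, then its last layer has at least $d$ neurons.

*Proof of Proposition A.7.* By Lemma A.5(i), every earlier layer also separates every test. The input layer is tame, since $x_j$ stores $j$. Apply Lemma A.6 for $l=1,\dots,L$. ∎

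*Proof of Theorem 4.1.* Let
$$f(x)=\max_{p\in P}\,(1-\|x-p\|).$$
This function is 1-Lipschitz. By (2), a net of width $d+2$ and depth $O(d^5)$ computes it on $[-1,1]^d$. It equals $1$ on $P$, and by (T1) it equals $-1$ on $Q$.

If a net $g$ satisfies $|g-f|<1/10$ on $X$, then its single output neuron separates every test. By Proposition A.7, its width is at least $d+2$. Together with the upper bound $w_{\min}(d)\le d+2$ of Zhang et al. (2021), this proves the theorem. ∎

### A.2 Proof of Corollaries 4.2 and 4.3

*Proof of Corollary 4.2.* Let $\varphi$ be 1-Lipschitz on $K$. Fix an interior point $x_0$, put $c=\varphi(x_0)$, and take $\rho>0$ so small that $x_0+\rho[-1,1]^d\subseteq K$. Define
$$\alpha(x)=c+\rho-\operatorname{dist}(x,x_0+\rho P),\qquad \beta(x)=c-\rho+\operatorname{dist}(x,x_0+\rho Q),$$
and let $\psi=\max\{\alpha,\min\{\varphi,\beta\}\}$, which is 1-Lipschitz. Since $|\varphi-c|\le\rho$ on $x_0+\rho X$, we have $\alpha\le\varphi+2\rho$ and $\beta\ge\varphi-2\rho$. Hence $|\psi-\varphi|\le2\rho$.

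By (T1), $\alpha=\beta=c+\rho$ on $x_0+\rho P$, and $\alpha=\beta=c-\rho$ on $x_0+\rho Q$. Thus $\psi(x_0+\rho x)=c+\rho f(x)$ for $x\in X$. After rescaling, the proof of Theorem 4.1 shows that $\psi$ is at distance at least $\rho/10$ from every net of width at most $d+1$. As $\rho$ is arbitrarily small, the closure of these nets has empty interior. ∎

*Proof of Corollary 4.3.* Take $P$ and $Q$ as the two classes. They are at distance 2, so no radius above 1 can be certified at every point. The net with outputs $(f,-f)$ has width $d+2$ and margin 2 on $X$.

Suppose that a net $(g_1,g_2)$ has margin above $1.8$ on all of $X$. Then every test satisfies
$$\big(g_1(p)-g_1(q)\big)+\big(g_2(q)-g_2(p)\big)>3.6,$$
so one of the two outputs separates it. Since $2<d$, Proposition A.7 shows that the width is at least $d+2$. ∎

### A.3 Proof of Theorem 4.6

**Upper bound.** Let $f$ be 1-Lipschitz on $[0,1]^d$, and let $n=\lceil2/\epsilon\rceil\ge9$. On the grid $\Gamma=\{0,\dots,n\}^d$, put $F(z)=\lfloor nf(z/n)\rfloor$. Since distances in $\Gamma$ are integers, $F$ is 1-Lipschitz. Therefore
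$$G(x)=\max_{z\in\Gamma}\,(F(z)-\|x-z\|)$$
agrees with $F$ on $\Gamma$. Comparing at a nearest grid point gives $|G(nx)/n-f(x)|\le2/n\le\epsilon$ on $[0,1]^d$. By rescaling, it suffices to compute $G$ on $[0,n]^d$.

Write $x=(x_1,x')$, and let $k=\lfloor\frac12\log_3n\rfloor$. Partition $\{0,\dots,n\}$ into $\lceil(n+1)/k\rceil$ intervals with at most $k$ points each. For such an interval $I$ and $z'\in\{0,\dots,n\}^{d-1}$, call the restriction of $F(\cdot,z')$ to $I$ the *pattern* of $z'$ on $I$.

The function $F$ takes at most $n+1$ values, and consecutive values in a pattern differ by at most 1. So at most $(n+1)3^{k-1}\le(n+1)\sqrt n$ patterns occur on $I$. For each pattern $\phi$ that occurs, let $B_{I,\phi}$ be the set of $z'$ with that pattern, and put $D_{I,\phi}(x')=\operatorname{dist}(x',B_{I,\phi})$. Regrouping the pyramids gives
$$G(x)=\max_{I,\phi}\ \max_{u\in I}\Big(\phi(u)-\max\{|x_1-u|,\,D_{I,\phi}(x')\}\Big).$$

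We evaluate this with three registers $y,v,a$ besides the input. For each pair $(I,\phi)$, first compute $v=-D_{I,\phi}(x')$. This is a maximum of pyramids in $x'$, so by (2) it takes $3|B_{I,\phi}|$ layers and changes only $y$ and $v$. Then, for each $u\in I$, execute
$$y\leftarrow\max\{-v,\,x_1-u\},\qquad y\leftarrow\max\{y,\,u-x_1\},\qquad a\leftarrow\max\{a,\,\phi(u)-y\},$$
omitting the old value of $a$ the first time. The resulting net has width $d+3$ and depth at most
$$1+3\left\lceil\frac{n+1}{k}\right\rceil\Big((n+1)^{d-1}+k(n+1)\sqrt n\Big)=O\!\left(\frac{n^d}{\log n}+n^{5/2}\right).$$
For $d\ge3$, this is $O(\epsilon^{-d}/\log(1/\epsilon))$.

**Lower bound.** Consider a net $g$ on $[0,1]^d$ of width at most $W$ and depth at most $L$. Its centered neurons take values in $[-1,1]$. In (1), we may replace each $c_r$ by $\min\{c_r,2\}$ without changing $h$, since $r-2\le-1\le h$.

Now round these constants down to multiples of $\epsilon/L$. The error grows by at most $\epsilon/L$ per layer, so the resulting function is within $\epsilon$ of $g-g(0)$. There are at most $(W+1)^L$ choices of layer sizes and at most $2W\max\{W,d\}L$ constants. The rounded functions therefore form a family $\mathcal R$ with
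$$\log_2|\mathcal R|\le C_{d,W}\,L\log(2L/\epsilon+1).$$

We compare this with the standard packing of Kolmogorov & Tikhomirov (1959). Place $N=\lfloor1/(8\epsilon)\rfloor^d$ cubes of side $8\epsilon$ with disjoint interiors in $[0,1]^d$. On the cube with center $z$, take either of the functions $\pm(4\epsilon-\|x-z\|)$, and take 0 outside the cubes. This gives $2^N$ functions that are 1-Lipschitz, vanish at the origin, and are at mutual distance $8\epsilon$.

If $g$ is within $\epsilon$ of one of them, then $g-g(0)$ is within $2\epsilon$ of it, and some member of $\mathcal R$ is within $3\epsilon$. No member of $\mathcal R$ is that close to two of them. So approximating all $2^N$ functions requires
$$N\le C_{d,W}\,L\log(2L/\epsilon+1).$$
If $L>\epsilon^{-d}$, the claimed bound already holds. Otherwise the logarithm is $O(\log(1/\epsilon))$, and we conclude that $L=\Omega(\epsilon^{-d}/\log(1/\epsilon))$. ∎
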